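# The dilute Potts model from two loop equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zinn-Justin's solution of the dilute $Q$-state Potts model on planar random surfaces. The model is defined by its planar diagrams, with a positive Gaussian part and sufficiently small cubic couplings. Two loop equations give two quadratic equations, one valid in a disk and the other outside a smaller disk. Together they determine the branch points and sheets of the solution, so no analytic structure has to be assumed. For $Q=1,2,3$, Liouville's theorem then gives the algebraic curves of degrees $3,4,6$. These curves have genus zero, which fixes their remaining constants up to finitely many choices. For $Q=4$ we obtain the solution in elliptic integrals. The analysis of the critical points is not repeated.

## 1. Introduction

The large $N$ limit of a matrix integral counts planar diagrams [1], and with several matrices the diagrams carry spins. The two-matrix model gives the Ising model in a magnetic field [2]. It is the case $Q=1$ of the dilute Potts model introduced by Zinn-Justin [3]:

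$$
Z_Q=\int dA\prod_{q=1}^Q dB_q\;\exp\Big(-N\,{\rm tr}\Big[U(A)+\sum_{q=1}^Q\big(V(B_q)-AB_q\big)\Big]\Big),
\tag{1.1}
$$

$$
U'(a)=\gamma a-\alpha a^2,\qquad V'(b)=\gamma b-\beta b^2 .
$$

The matrices are $N\times N$ and Hermitian. The $B_q$ stand for the spin states and $A$ for the vacancies. At $\alpha=0$ there is no dilution.

As usual, (1.1) is defined by its expansion in $\alpha$ and $\beta$. For a word $W$ in the matrices, let $\langle W\rangle$ be the planar part of the average of $\frac1N{\rm tr}\,W$. Writing $B=B_1$, the problem is to find the disk amplitudes

$$
\omega_A(a)=\Big\langle\frac1{a-A}\Big\rangle,\qquad \omega_B(b)=\Big\langle\frac1{b-B}\Big\rangle .
$$

We shall prove the solution of [3] in the following form. Fix an integer $Q\ge1$ and $\gamma>\sqrt Q$, so that the Gaussian part of the action is positive. Let $\alpha\in\mathbb R$ and $\beta>0$ be sufficiently small, and put

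$$
c=\gamma/\beta,\qquad S(a)=U'(a)+(2-Q)c,\qquad a_\star(b)=V'(b)-\omega_B(b).
$$

**(A)** *The function $a_\star$ has a local inverse $b_0(a)$ with values near $c$. Its analytic continuation $b(a)$ has exactly three finite branch points $a_1<a_2<a_3$, all of square root type. The branches can be labelled $b_n$, $n\in\mathbb Z$, possibly with repetitions, so that $b_0+b_1=c+\omega_A$ and*

$$
b_{n+1}+b_{n-1}=(Q-2)\,b_n+S .
\tag{1.2}
$$

*The monodromy is $n\mapsto-n$ around $a_1$ and $a_2$, and $n\mapsto1-n$ around $a_3$ and $\infty$.*

**(B)** *For $Q=1,2,3$, there is an irreducible polynomial $E(a,b)$, of degree $3,4,6$ in $b$ respectively, such that*

$$
E(a,b(a))=0,\qquad E(a_\star(b),b)=0 .
\tag{1.3}
$$

*It is given by (3.2), (4.1), (4.2) up to finitely many constants, and the curve $E=0$ has genus zero. Only finitely many polynomials of these forms are irreducible of genus zero, and the coefficients of $E$ are algebraic functions of the couplings.*

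**(C)** *For $Q=4$ there are infinitely many sheets. The difference $b_1-b_0$ solves the two-cut problem (5.1) and equals the elliptic integral (5.2). The triple $(a_1,a_2,a_3)$ is an isolated solution of the equations (5.3).*

The equations (1.3) are identities between the planar series. They therefore extend to larger couplings by analytic continuation from the Gaussian model, which is also how the solution is selected in [3]. That paper goes on to apply the solution to the phase diagram; we do not reprove this application.

The derivation in [3] uses the Harish-Chandra–Itzykson–Zuber integral, a saddle point, a functional inversion relation from earlier work, and a conjecture on the sheets of $b(a)$. Parts of the result have other derivations. For $Q=1,2$ the matrices form a chain, and the curve follows from loop equations [4,5]; for $Q=1$ that calculation is already as short as ours. The undiluted model was studied by saddle point methods in [6]. Its $Q=3$ curve was recovered by elimination among loop equations in [7], and recently in [8] from a generated system of 64 equations.

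The two closest works also concern the undiluted model. Eynard and Bonnet [9] find a quadratic relation between two points where $a_\star$ takes the same value. They map it to the $O(n)$ model and, assuming a single cut, reach an algebraic equation through Chebyshev polynomials. Bernardi and Bousquet-Mélou [10] prove algebraicity for coloured maps and triangulations, by applying Tutte's method of invariants to equations with two catalytic variables.

Several of our ingredients are thus known. Cancelling the kernel of a mixed loop equation is standard [5,9]. Proving that a symmetric expression is a polynomial is the common idea of [3,9,10]. A linear recurrence for the sheets was obtained from the saddle point equations in [11].

Our simplification is to cancel the kernel near $b=c$, the second critical point of $V$. This point is far from the spectrum of $B$, but $a_\star$ maps a neighbourhood of it over the whole spectrum of $A$. Everything can then be read off from convergent series, and dilution requires no extra work.

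Section 2 proves (A). Section 3 treats $Q=1$ by an argument that section 4 reuses for $Q=2$ and $3$. Section 5 treats $Q=4$, and section 6 concludes.

## 2. The two loop equations

We first recall why the planar series converge. A diagram contributing to a word of length $\ell\geq1$, with $v$ cubic vertices, is a rooted planar map with $e=(\ell+3v)/2$ edges. The number of rooted planar maps with $e$ edges is $2\cdot3^e(2e)!/(e!\,(e+2)!)\le12^e$ [12]. If $C$ bounds the propagators, then

$$
|\langle W\rangle|\le\sum_{v\ge0}(12C)^{(\ell+3v)/2}\,(|\alpha|+Q\beta)^v\le K^\ell
$$

for small couplings, with $K$ depending only on $Q$ and $\gamma$. All resolvents below are therefore analytic for $|a|,|b|>K$. Put $\kappa=\gamma-Q/\gamma>0$ and enlarge $K$ so that $K>2/\sqrt\kappa$. We call $|a|<3K$ *the disk*, $|a|>2K$ *the exterior*, and their intersection *the annulus*.

The planar loop equations are

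$$
\Big\langle\Big(U'(A)-\sum_qB_q\Big)W\Big\rangle=\sum_{W=W_1AW_2}\langle W_1\rangle\langle W_2\rangle,
\qquad
\big\langle(V'(B)-A)W\big\rangle=\sum_{W=W_1BW_2}\langle W_1\rangle\langle W_2\rangle .
$$

They are Tutte's recursion multiplied by the inverse propagator (see for instance [13]): the edge leaving the first letter of a word either meets a cubic vertex, or returns to the word and splits the diagram in two.

Write $\omega=\omega_A(a)$ and

$$
\eta(a)=\Big\langle B\frac1{a-A}\Big\rangle,\qquad T(a)=\gamma-\alpha a-\alpha\langle A\rangle .
$$

Take $W=(a-A)^{-1}$ in the first equation and $W=(b-B)^{-1}(a-A)^{-1}$ in the second. Using the symmetry among the $B_q$, cyclicity of the trace, and $V'(b)-V'(B)=(b-B)(\gamma-\beta b-\beta B)$, we get

$$
\omega^2=U'\omega-T-Q\eta ,
\tag{2.1}
$$

$$
\big(a_\star(b)-a\big)\Big\langle\frac1{b-B}\,\frac1{a-A}\Big\rangle=(\gamma-\beta b)\,\omega-\beta\eta-\omega_B(b).
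\tag{2.2}
$$

We need nothing more from the model.

Let us cancel the left side of (2.2). As $\alpha,\beta\to0$ we have $c\to\infty$, so that

$$
a_\star(c-h)=\gamma h-\beta h^2-\omega_B(c-h)\;\longrightarrow\;\gamma h
$$

uniformly for $|h|\le4K/\gamma$. By Rouché's theorem, for each $a$ in the disk the equation $a_\star(c-h)=a$ has exactly one solution $h(a)$ in this range, and it is simple. The function $h$ is analytic, is real for real $a$, and tends uniformly to $a/\gamma$. Put $b_0=c-h$. For $a$ in the annulus, setting $b=b_0(a)$ in (2.2) gives

$$
\eta=h\,\omega-\omega_B(b_0)/\beta .
\tag{2.3}
$$

We use this identity in two ways.

*In the exterior.* Substitute $h=c-b_0$ and $\omega_B(b_0)=V'(b_0)-a$. Then (2.3) reads

$$
b_0^2-s\,b_0+p=0,\qquad s=c+\omega,\qquad p=a/\beta+c\,\omega-\eta ,
\tag{2.4}
$$

where $s$ and $p$ are analytic in the whole exterior. Call the other root $b_1=s-b_0=h+\omega$. Then

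$$
b_1,\;b_0=\tfrac12\big(s\pm\sqrt d\,\big),\qquad d=s^2-4p .
\tag{2.5}
$$

At infinity,

$$
s=c+\frac1a+O(a^{-2}),\qquad p=\frac a\beta+O(a^{-1}),\qquad d=d_0+O(a^{-1}),\qquad d_0:=c^2-\frac{4a}\beta .
\tag{2.6}
$$

Moreover $\beta d/4$ differs from $\gamma^2/(4\beta)-a$ by $\beta\eta+\beta\omega^2/4-\gamma\omega/2$, which is bounded in the exterior uniformly in the small couplings. By Rouché's theorem, $d$ has exactly one zero there. This zero $a_3=\gamma^2/(4\beta)+O(1)$ is simple, and it is real by conjugation symmetry.

*In the disk.* Substitute (2.3) into (2.1) instead:

$$
\omega^2-L\omega+P=0,\qquad L=U'-Qh,\qquad P=T-Q\,\omega_B(b_0)/\beta .
\tag{2.7}
$$

Here $L$ and $P$ are analytic in the whole disk. Use the other root $L-\omega$ to define $b_{-1}=h+L-\omega$. Then

$$
b_{\pm1}=h+\tfrac12\big(L\pm\sqrt\delta\,\big),\qquad\delta=L^2-4P .
\tag{2.8}
$$

As $\alpha,\beta\to0$ we have $\omega_B(b_0)/\beta\to1/\gamma$, so $L\to\kappa a$, $P\to\kappa$ and $\delta\to\kappa^2a^2-4\kappa$, uniformly in the disk. Thus $\delta$ has exactly two zeros $a_1,a_2$ there. They are simple, real, and close to $\mp2/\sqrt\kappa$.

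Adding the two expressions (2.8) gives $b_1+b_{-1}=(Q-2)b_0+S$, which is (1.2) for $n=0$. Define all the other $b_n$ in the annulus by (1.2). Each is a linear combination of $b_0$, $b_1$ and $S$ with constant coefficients. The recurrence is unchanged when read backwards. Replacing the initial pair $(b_0,b_1)$ by $(b_0,b_{-1})$ therefore turns $b_n$ into $b_{-n}$, and replacing it by $(b_1,b_0)$ turns $b_n$ into $b_{1-n}$. By (2.8) and (2.5),

$$
\begin{aligned}
&\text{in the disk:}&&b_n=\text{analytic}+\text{const}\cdot\sqrt\delta,&&\sqrt\delta\to-\sqrt\delta\ \text{ sends }b_n\text{ to }b_{-n};\\
&\text{in the exterior:}&&b_n=\text{analytic}+\text{const}\cdot\sqrt d,&&\sqrt d\to-\sqrt d\ \text{ sends }b_n\text{ to }b_{1-n}.
\end{aligned}
\tag{2.9}
$$

The two regions cover the plane, and the two reflections generate a transitive group on $\mathbb Z$. So the $b_n$ are exactly the branches of the continuation of $b_0$. This proves (A).

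In particular $b_0$ is single-valued off $[a_3,\infty)$, and $b_1$ is single-valued off $[a_1,a_2]\cup[a_3,\infty)$. The branches $b_1,b_0,b_{-1}$ are those called $b_+,b_-,b_\star$ in [3]. Indeed, $b_+-\omega_A$ is defined there as the conditional mean of $B$ given $A$, and integrating $a^j$ times (2.3) around the annulus gives $\langle BA^j\rangle=\langle h(A)A^j\rangle$. The case $n=0$ of (1.2) is the saddle point equation of [3], and $a_\star(b_0(a))=a$ is its inversion relation.

## 3. The $Q=1$ model (two matrices)

Suppose that $Q-2=2\cos(2\pi/m)$ for an integer $m\geq3$. For $Q=1$ we have $m=3$, but we keep $m$ general for later use. By (1.2), $b_n-S/(4-Q)$ is a combination of $e^{\pm2\pi in/m}$, so $b_{n+m}=b_n$. Set

$$
E(a,b)=\prod_{n\bmod m}\big(b-b_n(a)\big).
\tag{3.1}
$$

Both sign changes in (2.9) permute the factors. The coefficients of $E$ are therefore analytic in the disk and in the exterior. They grow polynomially by (2.6), so *$E$ is a polynomial* by Liouville's theorem. The identity $E(a_\star(b),b)=0$ holds on the open set of values that $b_0$ takes in the disk, hence for all $|b|>K$. This proves (1.3).

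For $Q=1$ the third root is $b_{-1}=U'-\omega$, so $E=(b^2-sb+p)(b-U'+\omega)$. We expand at $a=\infty$ and keep the polynomial part:

$$
\begin{aligned}
\beta E={}&\alpha\beta\,a^2b^2+\alpha a^3+\beta b^3-\alpha\gamma\,a^2b-\beta\gamma\,ab^2\\
&-\gamma a^2-\gamma b^2+(\gamma^2+1-\alpha\beta)\,ab+xa+yb+z .
\end{aligned}
\tag{3.2}
$$

Here $x=\alpha(\gamma-\beta\langle B\rangle)$, $y=\beta(\gamma-\alpha\langle A\rangle)$ and $z$ are constants. This is the cubic of [3].

It remains to fix the constants. Regard $x,y,z$ as free parameters, or only $z$ if $\alpha=0$, and let a dot denote a derivative with respect to them. We claim that for all values of the parameters, on every branch of $E=0$ at $a=\infty$,

$$
\partial_bE\not\equiv0\qquad\text{and}\qquad \dot E/\partial_bE=O(a^{-3/2}).
\tag{3.3}
$$

Put $k=\deg S$, so that $k=2$ if $\alpha\ne0$ and $k=1$ if $\alpha=0$. The roots of (3.2) are asymptotic to $\pm(-a/\beta)^{1/2}$ and $U'(a)$. On the first two, $\partial_bE\asymp a^{k+1/2}$ and $\dot E=O(a^{k-1})$. On the third, $\partial_bE\asymp a^{2k}$ and $\dot E=O(a^{2k-2})$. This gives (3.3). The rest of (B) follows from (A) and (3.3), for any $m$.

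*The curve (3.1) has genus zero.* Its $m$ roots are distinct by (3.3), and the monodromy is transitive, so $E$ is irreducible. The two reflections of $\mathbb Z/m\mathbb Z$ have two fixed points between them, hence $m-1$ transpositions between them. Each reflection occurs at two of the four points $a_1,a_2,a_3,\infty$. The total ramification is $2m-2$, and the Riemann–Hurwitz formula gives genus zero.

*Only finitely many members of the family are irreducible of genus zero.* We use a familiar argument from the theory of spectral curves: a variation that preserves the behaviour at infinity gives a holomorphic differential. (For the genus zero condition in the Potts model, compare [14].)

Such a member has a rational parametrization $a(t)=f/g$, $b(t)=r/g^2$. Here $f,g$ are coprime polynomials with $\max(\deg f,\deg g)=m$, and $r$ is a polynomial of degree at most $2m$, because $E$ is monic in $b$ and $b=O(a^2)$. The possible data $(E,f,g,r)$ form a constructible algebraic set, hence a finite union of connected complex manifolds. It suffices to prove $\dot E=0$ along each of them. Differentiating $E(a(t),b(t))=0$ in $t$ and in the parameters gives

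$$
\dot a\,db-\dot b\,da=\frac{\dot E}{\partial_bE}\,da .
\tag{3.4}
$$

The left side is regular wherever $a$ is finite. At a pole $a\sim\xi^{-e}$, with $\xi$ a local coordinate, the right side is $O(\xi^{e/2-1})\,d\xi$ by (3.3), so it has no pole either. A differential on the sphere without poles is zero. Thus $\dot E$ vanishes on the irreducible curve. Its degree in $b$ is less than $m$, so $\dot E=0$.

If the couplings are allowed to vary as well, these polynomials form a constructible set with finite fibres over the couplings. Their coefficients are therefore algebraic functions of the couplings, which completes (B) for $Q=1$.

For $\alpha\ne0$ we also recover the condition as it is stated in [3]. The discriminant of the cubic has degree $1+4+4=9$, and its square root changes sign exactly around $a_1,a_2,a_3$. It is therefore $(a-a_1)(a-a_2)(a-a_3)$ times the square of a cubic polynomial.

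## 4. The $Q=2$ and $Q=3$ models

The periods are now $m=4$ and $m=6$. By section 3, we only have to compute $E$ and check (3.3). We shall use (2.6) and the fact that $T$ is the polynomial part of $S\omega$.

For $Q=2$ we have $S=U'$ and $b_{n+2}=S-b_n$. With $w=b(b-S)$,

$$
E=\big(w-b_0(b_0-S)\big)\big(w-b_1(b_1-S)\big)=w^2+(sS-s^2+2p)\,w+p\,(S^2-sS+p).
$$

Taking polynomial parts gives

$$
\begin{gathered}
E=w^2+Fw+G,\\
F=cS+T-c^2+\frac{2a}\beta,\qquad G=\frac a\beta\Big(S^2-cS+\frac a\beta\Big)+G_0,\qquad\deg G_0\le2k-1 .
\end{gathered}
\tag{4.1}
$$

Multiplied by $\beta$ and expanded, this is the quartic of [3]. The free constants are the coefficients of $G_0$ and, if $\alpha\neq0$, the number $\langle A\rangle$ in $T$.

For any values of these constants, $F=O(a^k)$ and $G\asymp a^{2k+1}$. On the curve we thus have $w\asymp a^{k+1/2}$ and $(2b-S)^2=S^2+4w\asymp a^{2k}$, so

$$
\partial_bE=(2w+F)(2b-S)\asymp a^{2k+1/2}.
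$$

On the other hand $\dot E=\dot Fw+\dot G_0=O(a^{2k-1})$, since $\dot F$ is constant in $a$ and vanishes when $k=1$. This proves (3.3).

For $Q=3$ we have $S=U'-c$, and $u_n=b_n-S$ satisfies $u_{n+1}+u_{n-1}=u_n$. The six values are $u_0$, $u_1-u_0$, $-u_1$, whose sum is zero, and their opposites. With $u=b-S$, it follows that

$$
E=(u^3-Ru)^2-u_0^2u_1^2(u_1-u_0)^2,\qquad R=(u_1-u_0)^2+u_0u_1 .
$$

Now $(u_1-u_0)^2=d$ and $u_0u_1=S^2-sS+p$. Hence $R=S^2-sS+s^2-3p$, and the subtracted term is $d(R-d)^2$. Taking polynomial parts gives

$$
\begin{gathered}
E=u^2(u^2-R)^2-G,\\
R=S^2-cS-T+c^2-\frac{3a}\beta,\qquad G=d_0(R-d_0)^2+G_0,\qquad\deg G_0\le4k-1 .
\end{gathered}
\tag{4.2}
$$

The free constants are again the coefficients of $G_0$ and, if $\alpha\ne0$, the number $\langle A\rangle$. For any values of them, $R\asymp a^{2k}$, and on the curve $u(u^2-R)=\pm\sqrt G\asymp a^{2k+1/2}$. This is $o(R^{3/2})$, so $u^2/R$ tends to $0$ or $1$ on each branch. Therefore

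$$
\partial_bE=2u(u^2-R)(3u^2-R)\asymp a^{4k+1/2}.
$$

Also $\dot E=-2u^2(u^2-R)\dot R-\dot G=O(a^{4k-1})$, since $\dot R$ is constant in $a$ and vanishes when $k=1$. This proves (3.3), and (B) is established.

The polynomial (4.2) has degree $9$ in $a$ with dilution and degree $5$ without. Only the second case is written out in [3]. There $S=\gamma a-c$ and $R=\gamma^2a^2-3(1+\gamma^2)a/\beta+3c^2-\gamma$, and expanding (4.2) returns the coefficients listed in that paper:

$$
\beta E=\beta b^6+6\gamma(1-\beta a)\,b^5+\Big(13\beta\gamma^2a^2+6(1-4\gamma^2)a+2\beta\gamma+\frac{9\gamma^2}\beta\Big)b^4+\cdots
$$

## 5. The $Q=4$ model

Here $S=U'-2c$. Put $D=b_1-b_0=2b_1-\omega-c$. The recurrence gives

$$
b_n=b_0+nD+\tfrac12n(n-1)S .
$$

Since $D=\sqrt d$ is not a polynomial, the $b_n$ are all different. We also have $2D-S=b_1-b_{-1}=\sqrt\delta$. The two square roots give the Riemann–Hilbert problem of [3]:

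$$
D(a+i0)+D(a-i0)=\begin{cases}S(a),&a_1<a<a_2,\\[2pt]0,&a>a_3.\end{cases}
\tag{5.1}
$$

Let $Y(a)=\sqrt{(a-a_1)(a-a_2)(a_3-a)}$ on the plane with these two cuts, and let $\Gamma$ be a positively oriented circle around the origin in the annulus. The function $D/Y$ is analytic in the exterior and vanishes at infinity, while $(D-S/2)/Y$ is analytic in the disk. For $a$ outside $\Gamma$, Cauchy's formula gives

$$
D(a)=\frac{Y(a)}{4\pi i}\oint_\Gamma\frac{S(\xi)\,d\xi}{(a-\xi)\,Y(\xi)} .
\tag{5.2}
$$

This is a complete elliptic integral, and it determines both resolvents. Indeed $D=\omega+2h-c$, so $\omega$ is the part with negative powers of the Laurent series of $D$ in the annulus. Then $b_0=(c+\omega-D)/2$ and $\omega_B(b_0)=V'(b_0)-a$.

By (2.6), the branch points satisfy

$$
D(a)^2=c^2-\frac{4a}\beta+O(a^{-1}),\qquad\oint_\Gamma D\,da=2\pi i .
\tag{5.3}
$$

With $D$ given by (5.2), these are three analytic equations for $a_1,a_2,a_3$. If our solution were not isolated, a nonconstant analytic family of complex solutions would pass through it. Along this family, $D$ is $Y$ times an analytic function outside $\Gamma$, and it continues inside $\Gamma$ as $S/2$ plus $Y$ times an analytic function. Since $Y^2$ and $Y\dot Y$ are polynomials, $Y\dot D$ is entire.

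The first condition in (5.3) gives $\dot D=O(a^{-3/2})$, so $\dot D=\text{const}/Y$. The second forces the constant to vanish, because the elliptic period $\oint_\Gamma da/Y$ is not zero. Thus $D$ does not vary, and neither do its three branch points. This contradiction proves (C).

## 6. Conclusion

The solution of the model rests on the identity (2.3), obtained by cancelling the kernel of one loop equation near the second critical point of $V$. Read as an equation for $b_0$, it describes the solution outside a disk. Combined with the loop equation for $A$, it describes the solution inside a larger disk. Each description contains one square root, and each square root reflects the sequence of sheets. The recurrence (1.2) is periodic for $Q=1,2,3$, which is why these models are algebraic, and it ceases to be periodic at $Q=4$.

We have located the cuts only for small couplings. For their collision at larger couplings, and for the resulting critical and tricritical points, we refer to the discussion in [3].
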